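# Beating the Trivial Schedule for a Job Shop with $n$ Jobs Takes Time $\mu^{\Omega(n)}$ under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the non-preemptive *job shop scheduling* problem, $n$ jobs, each a chain of at most $\mu$ operations, compete for $m$ machines. Running the jobs one after another gives a schedule within a factor $m$ of optimal. If $n$ and the largest processing time are fixed, dynamic programming finds an optimal schedule in time $O(\mu^n)$. We show that, under the Exponential Time Hypothesis (ETH), any improvement on the first algorithm requires an exponent of the same order as the second. For every $m\ge2$ and $\epsilon>0$ there is a $\delta>0$ such that, for every sufficiently large fixed $n$, no $(m-\epsilon)$-approximation algorithm runs in time $O(\mu^{\delta n})$. This holds even if the processing times are bounded by a function of $n$ and all jobs visit the machines in the same cyclic order. It also holds for total completion time. The proof does not use the PCP theorem. It stores a satisfying assignment in the delays between the jobs, and has the jobs check it by an interactive proof.

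**Key Words:** scheduling, hardness of approximation, parameterized complexity

## 1 Introduction

A job shop consists of $m$ machines and $n$ jobs. Each job is a list of at most $\mu$ operations, each tied to one machine, and a job may return to a machine many times. The goal is to minimize $C_{\max}$, the time at which the last job finishes. Shmoys, Stein and Wein [20] gave a randomized $O(\log^2(m\mu)/\log\log(m\mu))$-approximation algorithm for this problem, and a $(2+\epsilon)$-approximation algorithm for fixed $m$ and $\mu$. Their analysis eliminates two other parameters, the number of jobs and the largest processing time $p_{\max}$, but $\mu$ remains in both results.

This paper shows that $\mu$ is an obstacle on its own. We fix $m$, $n$ and $p_{\max}$, and let only $\mu$ grow. The problem can then be solved in polynomial time, with exponent $n$. Our main result is that, under ETH, settling for any nontrivial approximation reduces this exponent by at most a factor independent of $n$.

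**Theorem 1.1** Assume ETH. For every $m\ge2$ and $\epsilon>0$ there are $\delta>0$ and $n_0$ such that the following holds for every $n\ge n_0$. No $(m-\epsilon)$-approximation algorithm for non-preemptive job shops with $m$ machines, at most $n$ jobs and $p_{\max}\le 2^{n^5}$ runs in time $O(\mu^{\delta n})$. This remains true if all jobs have the same total length and visit the machines in the cyclic order $M_1,\dots,M_m,M_1,\dots$.

In particular, under ETH, no ratio below $m$ can be achieved in time $f(n,p_{\max})\,\mu^{o(n)}$ for any function $f$.

Formally, every operation has a positive integer length and must run without interruption on its machine. It may start only when the preceding operation of its job is complete, and a machine runs one operation at a time. We write $C^*_{\max}$ for the optimum, $N$ for the total length of all operations, and $\Pi_{\max}$ for the largest load of a machine. We use ETH in the form given by the sparsification lemma [10]: there is a $\delta_0>0$ such that satisfiability of 3CNF formulas with $\nu$ clauses cannot be decided in time $O(2^{\delta_0\nu})$. Our reduction is deterministic, so the randomized version of ETH gives the same bounds for randomized algorithms. Logarithms are to base 2.

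Two simple algorithms show that both the ratio and the order of the exponent in Theorem 1.1 are best possible. First, running the jobs one after another takes time $N\le m\Pi_{\max}\le mC^*_{\max}$. Second, some optimal schedule starts all operations at integer times, and the state of such a schedule is the vector of the amounts of processing that the jobs have received. One step advances a nonempty set of jobs by one unit. This set must include every job that is in the middle of an operation, and must use no machine twice. There are at most $(\mu p_{\max}+1)^n$ states, so for fixed $n$ and $p_{\max}$ a shortest path can be found in time $O(\mu^n)$. This method goes back to Akers [3]. (The $\mathcal{NP}$-hardness of the three-job problem [21] therefore depends on large processing times, although the introduction of [20] states it for unit times.)

The upper bounds of [20] have been improved in several ways. Goldberg, Paterson, Srinivasan and Sweedyk [9] saved a factor of $\log\log(m\mu)$. Jansen, Solis-Oba and Sviridenko [12] gave an approximation scheme for fixed $m$ and $\mu$. If preemption is allowed, Bansal, Kimbrel and Sviridenko [4] achieve ratio $2+\epsilon$ for every fixed $m$, with no restriction on $\mu$.

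On the negative side, Williamson et al. [22] proved that ratios below $5/4$ are $\mathcal{NP}$-hard. The work closest to ours is that of Mastrolilli and Svensson [16]. Assuming that $\mathcal{NP}$ has no randomized quasi-polynomial algorithms, they obtained an almost logarithmic lower bound when $m$ is part of the input, and ruled out an approximation scheme for two machines. Recently, Ma, Hu, Chen, Lin and Zhang [15] showed that the best polynomial-time ratio for flow shops is $\Theta(\log m)$ unless $\mathcal P=\mathcal{NP}$. In all of these reductions the number of jobs grows with the input. For the related shortest common supersequence problem over a fixed alphabet, Pietrzak [17] proved W[1]-hardness in the number of strings, but for exact solutions. We know of no earlier lower bound on the time needed to approximate a job shop with a fixed number of jobs.

Our proof draws on three lines of work.

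- Jobs whose operations have very different lengths can hardly run together. This idea is due to Feige and Scheideler [7], and was developed into a tool for reductions in [16].
- Communication protocols and interactive proofs can replace PCPs in fine-grained and parameterized reductions [2, 5, 13]. Our algebraic test is a form of the sum-check protocol [14], in the square-root arrangement of Aaronson and Wigderson [1].
- Secret sharing [8, 19] hides a witness from each of several parties, and a proof can be checked by comparing the views of those parties [11]. Dense graphs of pairwise agreements were analyzed, in a different setting, by Dinur and Manurangsi [6].

The new step is to make a schedule carry out such a protocol. With constantly many jobs, we cannot devote a job to each variable, so we store the assignment in how far each job runs ahead of the others. Moreover, to obtain a gap close to $m$, almost every part of every job must be useful, whatever the assignment is. This is why secret sharing appears: the position of a single job must reveal almost nothing about the assignment.

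The constants in the proof are very large, and we make no attempt to optimize them.

## 2 The Basic Construction

The reduction from satisfiability has three steps.

1. Turn the formula into a game. Each job holds a vector, called its *view*, and teams of $m$ jobs compare symbols computed from their views.
2. Give each job a string that lists its symbols for all possible views. If the formula is satisfiable, the strings can be read almost entirely $m$ letters at a time. Otherwise, they must be read almost entirely one letter at a time.
3. Turn the strings into jobs in such a way that essentially only equal letters can be processed together.

This section carries out Step 3. Consider a family of $n$ strings of equal length over $\{1,\dots,K\}$.

The family is *$\theta$-concordant* if it can be erased by a sequence of moves of two kinds. A *joint* move erases the first remaining letters of $m$ different strings, which must all be equal. A *single* move erases the first remaining letter of one string. At most a $\theta$ fraction of all letters may be erased by single moves.

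A *timetable* assigns a nonempty bounded open interval to each position of each string, so that the intervals of one string are disjoint and occur in order. Two positions *overlap* if their intervals meet. The family is *$\theta$-discordant* if, for every timetable, we can mark at most a $\theta$ fraction of the positions so that no two unmarked positions with the same letter overlap.

Let $R\ge2$ be an integer. The *piece* for letter $f$ consists of $R^f$ rounds. Each round has one operation of length $R^{K-f}$ on each of $M_1,\dots,M_m$, in that order. A string becomes a job by concatenating the pieces for its letters. Every piece has length $mR^K$, so all jobs have the same length. Also, $\Pi_{\max}=N/m$ and $p_{\max}\le R^K$.

**Lemma 2.1** If the strings are $\theta$-concordant, then $C^*_{\max}\le\theta N+(1+1/R)N/m$.

*Proof:* Execute the moves one after another. The single moves take total time at most $\theta N$. For a joint move with letter $f$, start the $m$ pieces at times $0,R^{K-f},\dots,(m-1)R^{K-f}$ and run each without waiting. They always occupy different machines, and all finish within time $(1+1/R)mR^K$. ■

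**Lemma 2.2** If the strings are $\theta$-discordant, then every schedule performs at most $t+(\theta+mn/R)N$ units of processing by time $t$. In particular, $C^*_{\max}\ge(1-\theta-mn/R)N$.

*Proof:* Give each piece the interval from the start of its first operation to the end of its last. This is a timetable. Mark pieces of total length at most $\theta N$ as in the definition of discordance.

Call an operation *shadowed* if it overlaps an operation belonging to a smaller letter. Consider an operation $O$ of length $a$. The operations of another job that overlap $O$ are consecutive in that job, and none uses the machine of $O$. Since every job cycles through all the machines, there are fewer than $m$ of them. Those that belong to a larger letter than $O$ have length at most $a/R$. Summing over $O$, the shadowed operations have total length at most $mnN/R$.

Two operations that are neither shadowed nor in marked pieces cannot overlap. Equal letters are excluded by the marking, and unequal letters would leave one of the operations shadowed. Such operations therefore contribute at most $t$ units by time $t$. ■

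## 3 Reducing Satisfiability to a Game

Fix integers $m\ge2$ and $c\ge8$, and put
$$\rho=\frac1{4m^4c^8},\qquad \beta=\frac{\rho^2}{2m^2}.$$
Let $q\ge m$ be a prime that is sufficiently large in terms of $m$ and $c$, and put
$$n=mq,\qquad k=\lceil\beta n\rceil+1.$$
All of these numbers are constants. In Sections 3 and 4, asymptotic notation refers to $\nu\to\infty$, and hidden constants may depend on $n$.

Let $\Phi$ be a 3CNF formula with $\nu$ clauses, and hence at most $3\nu$ variables. Let $\mathbb F$ be the field with $p$ elements, where $p$ is a prime between $\nu$ and $2\nu$.

### 3.1 Checking the Formula

Let $h=\lceil\sqrt\nu\,\rceil$. By repeating literals and clauses, we may assume that $\Phi$ has $h^2$ clauses, indexed by pairs $(i,j)\in\{1,\dots,h\}^2$, each with exactly three literals. Let $d$ be the largest power of 2 that is at most $\nu^{1/10}$, and let
$$D_1=\left\lceil\frac{3\nu}{(k-1)\log d}\right\rceil .$$
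We store an assignment in a vector $w\in\mathbb F^{(k-1)D_1}$, whose coordinates we call *words*. Each variable is allotted one of the $\log d$ low-order bits of one word.

For each bit position, take the polynomial of degree less than $d$ that extracts this bit from the numbers $0,\dots,d-1$. The *value* of a variable is the appropriate polynomial evaluated at its word. For arbitrary $w$, this value need not be 0 or 1.

Clause $(i,j)$ gives a polynomial $P_{ij}(X_1,X_2,X_3)$, to be evaluated at the words of its three literals. It is a product with one factor per literal: $1-z$ for a positive literal whose variable has value $z$, and $z$ for a negative literal. It has degree less than $d$ in each argument.

Let $\Lambda_1,\dots,\Lambda_h$ be the Lagrange basis polynomials for the points $1,\dots,h$. For $a=1,2,3$, let $W_{ia}(X)$ be the polynomial of degree less than $h$ whose value at $j$ is the word of the $a$th literal of clause $(i,j)$. It depends linearly on $w$. For $r\in\mathbb F$, define
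$$G_{w,r}(X)=\sum_{i=1}^h r^i\sum_{j=1}^h\Lambda_j(X)\,P_{ij}\big(W_{i1}(X),W_{i2}(X),W_{i3}(X)\big).$$
This polynomial has degree less than $3dh$. Let $\Omega(X)=\prod_{j=1}^h(X-j)$.

**Lemma 3.1** If $\Phi$ is satisfiable, there is a $w$ such that $\Omega$ divides $G_{w,r}$ for every $r$. If $\Phi$ is unsatisfiable, then for every $w$ there are at most $h$ values of $r$ for which $\Omega$ divides $G_{w,r}$.

*Proof:* Write $\pi_{ij}$ for the value of $P_{ij}$ at the words of its clause. Then $G_{w,r}(j)=\sum_i r^i\pi_{ij}$. If $w$ stores a satisfying assignment, every $\pi_{ij}$ is zero.

Conversely, if every $\pi_{ij}$ is zero, we satisfy $\Phi$ by making a variable true exactly when its value is 1. Thus, for unsatisfiable $\Phi$, some $\pi_{ij}$ is nonzero. For that $j$, the value $G_{w,r}(j)$ is a nonzero polynomial in $r$ of degree at most $h$. ■

This gives an interactive proof. The prover fixes $w$, receives a challenge $r$, fixes a polynomial $g$ of degree less than $3dh$, and receives a second challenge $r'$. The verifier checks that
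$$G_{w,r}(r')=\Omega(r')\,g(r').\tag{1}$$

We now distribute the proof among the jobs. Give the jobs distinct identifiers $\xi_x\in\mathbb F$. The view of each job begins with
$$(y,\ r,\ y',\ r')\in\mathbb F^{D_1}\times\mathbb F\times\mathbb F^{3dh}\times\mathbb F .$$
Any set $T$ of $k$ jobs *decodes* a pair $(w,g)$ from its views as follows. Interpolate the vectors $y_x$, $x\in T$, at the points $\xi_x$ by a polynomial of degree less than $k$ with vector coefficients. Let $w$ be the concatenation of its $k-1$ nonconstant coefficients. Interpolate the vectors $y'_x$ in the same way, and take the coefficient of the linear term as the coefficient vector of $g$.

The verifier needs only the $3h+1$ numbers $W_{ia}(r')$ and $g(r')$. For given $T$ and $r'$, these are linear functions of $(y_x,y'_x)_{x\in T}$. They can therefore be written as $\sum_{x\in T}I_x$, where the *report* $I_x\in\mathbb F^{3h+1}$ depends only on $T$, $x$, $y_x$, $y'_x$ and $r'$.

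For given $r$ and $r'$, the left side of (1) is a sum of $h$ polynomials, each in three of these numbers and of degree less than $d$ in each. Hence the difference between the two sides is computed from the reports by an arithmetic circuit with
$$s=O(hd^3)=O(\nu^{4/5})$$
nodes. By padding, we take $s$ to be independent of $r$ and $r'$.

Introduce vectors $Y,Z\in\mathbb F^s$ indexed by the nodes, and let $Y[x]$ be the part of $Y$ at the input nodes for $I_x$. Impose the equations $Z=Y$, an affine equation for each affine gate, an equation $Y_v=Y_{v'}Z_{v''}$ for each product gate, and an equation setting the output to zero. After adding trivial equations, we obtain a system $F(Y,Z)=0$ of $2s$ equations, whose coefficients depend on $r$ and $r'$. It has a solution with $Y[x]=I_x$ for all $x\in T$ if and only if (1) holds.

Write $F=F^{(2)}+F^{(1)}+F^{(0)}$, where the three parts are bilinear, linear and constant. Put
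$$F_{00}=F^{(2)}-F^{(1)},\qquad F_{01}=F_{10}=-F^{(2)},\qquad F_{11}=F.$$
Expanding gives the identity
$$F(Y^1-Y^0,\ Z^1-Z^0)=\sum_{a,b\in\{0,1\}}F_{ab}(Y^a,Z^b).\tag{2}$$
Four jobs can therefore check the system, each computing one term, without any of them holding the solution.

### 3.2 Finding a Committee

Identify the jobs with $\{0,\dots,m-1\}\times\mathbb Z_q$. The *teams* are the $q^2$ sets $\{(i,a+ib):0\le i<m\}$, for $a,b\in\mathbb Z_q$. Every job lies in $q$ teams. Two jobs $x,x'$ lie in at most one common team, which we denote by $e(x,x')$.

A *committee* consists of two *hubs* $u_0,u_1$ and $k+2$ other jobs, called *spokes*, that satisfy two conditions.

1. For each spoke $x$, the teams $e(x,u_0)$ and $e(x,u_1)$ exist and are different.
2. The sets $E_x=(e(x,u_0)\cup e(x,u_1))\setminus\{u_0,u_1\}$ of different spokes are disjoint.

The pairs consisting of a spoke and a hub are the *links* of the committee. The other $m-2$ members of a link's team are the *observers* of that link. By the two conditions, different links lie in different teams, and an observer is not a hub, a spoke, or an observer of another link of the same committee.

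**Lemma 3.2** Let $H$ be a graph on the jobs with at least $\rho n^2$ edges, each contained in a team. Then some committee has all its links in $H$.

*Proof:* By convexity, $\sum_x\deg(x)(\deg(x)-1)\ge n\cdot2\rho n(2\rho n-1)\ge3\rho^2n^3$, since $n$ is large. Hence two distinct jobs $u_0,u_1$ have at least $3\rho^2n$ common neighbors. Discard the at most $m$ that lie in a team with both. The rest satisfy condition 1.

Each $E_x$ has fewer than $2m$ members. If $v\in E_{x'}$, then $x'$ lies in $e(v,u_0)$ or $e(v,u_1)$, so each job $v$ belongs to at most $2m$ of these sets. Thus each set meets at most $4m^2$ of them, counting itself. A greedy choice gives at least $(3\rho^2n-m)/(4m^2)$ disjoint sets. For large $n$ this is at least $\beta n+4\ge k+2$. ■

### 3.3 Defining the Symbols

Every committee runs its own copy of the verifier. In each committee, fix two spokes $x_0,x_1$ as *helpers*, and let $T$ be the set of the other $k$ spokes.

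A view consists of $(y,r,y',r')$, followed by one triple $(Y,Z,U)\in\mathbb F^s\times\mathbb F^s\times\mathbb F^{2s}$ for each committee, with the coordinates in the order written. There are at most $n^22^n$ committees, so a view has
$$D=D_1+O(\nu^{4/5})$$
coordinates. Let $i_1$ and $i_2$ be the positions of $r$ and $r'$.

Each link has a sender and a receiver. Each of them computes a *message* from its own view, using the triple for that committee and the following table. An observer applies the receiver's formula to its own view.

| Sender | Receiver | Sender's message | Receiver's message |
|---|---|---|---|
| $u_0$ | $x_0$ | $(Y,\ U+F_{00}(Y,Z))$ | $(Y,U)$ |
| $x_0$ | $u_1$ | $(Z,\ U+F_{01}(Y,Z))$ | $(Z,U)$ |
| $u_1$ | $x_1$ | $(Y,\ U+F_{11}(Y,Z))$ | $(Y,U)$ |
| $x_1$ | $u_0$ | $(Z,\ U+F_{10}(Y,Z))$ | $(Z,U)$ |
| $x\in T$ | $u_0$ | $Y[x]$ | $Y[x]$ |
| $x\in T$ | $u_1$ | $Y[x]+I_x$ | $Y[x]$ |

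The *symbol* of a job for one of its teams $e$ consists of the name of $e$, the job's values of $r$ and $r'$, and its messages for all committees that have a link in $e$, in a fixed order. A symbol can be computed in time polynomial in $\nu$ and written with $\lambda=O(\nu^{4/5}\log\nu)$ bits. Two jobs *agree* if they share a team and have the same symbol for it.

**Lemma 3.3** If $\Phi$ is satisfiable, there are *offset* functions $\Delta_x:\mathbb F^D\to\mathbb F^D$ with two properties. First, the $i$th coordinate of $\Delta_x(t)$ depends only on $t_1,\dots,t_{i-1}$. Second, for every $t\in\mathbb F^D$, if each job $x$ has view $t+\Delta_x(t)$, then all members of every team agree.

*Proof:* Take $w$ from Lemma 3.1 and split it as $(w_1,\dots,w_{k-1})$, with $w_a\in\mathbb F^{D_1}$. Job $x$ uses offset $\sum_{a=1}^{k-1}\xi_x^aw_a$ on $y$, and offset zero on $r$ and $r'$. On $y'$ it uses $\xi_x$ times the coefficient vector of $g=G_{w,r}/\Omega$. This depends on $t$ only through the earlier coordinate $r$.

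The vector $t$ affects only the constant terms of the interpolating polynomials. Hence every $T$ decodes this pair $(w,g)$, and (1) holds. For each committee, choose a solution $(Y^*,Z^*)$ of its system with $Y^*[x]=I_x$ for $x\in T$, as a function of the first $i_2$ coordinates of $t$.

Let $(Y^0,Z^0,U^0)$ be the committee's triple in $t$. Put $Y^1=Y^0+Y^*$, $Z^1=Z^0+Z^*$ and $f_{ab}=F_{ab}(Y^a,Z^b)$. On this triple, use the offsets
$$\begin{aligned}
u_0&:\ (0,\ 0,\ 0), & x_0&:\ (0,\ Z^*,\ f_{00}),\\
u_1&:\ (Y^*,\ Z^*,\ f_{00}+f_{01}),\qquad & x_1&:\ (Y^*,\ 0,\ f_{00}+f_{01}+f_{11}).
\end{aligned}$$
Each observer uses the offset of the receiver of its link. All other jobs, including those in $T$, use zero. Since $U$ comes after $Y$ and $Z$, every offset depends only on earlier coordinates.

The messages in the first three rows of the table match by construction. Those in the fourth row match because (2) gives $\sum_{a,b} f_{ab}=F(Y^*,Z^*)=0$. The last two rows match because $Y^*[x]=I_x$. Finally, each observer has the same triple as its receiver, and hence the same message. ■

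**Lemma 3.4** Suppose that $\Phi$ is unsatisfiable. For each set $T$ of $k$ jobs and each $i\in\{i_1,i_2\}$, one can define a set of at most $4dh$ *exceptional* field elements, depending only on the first $i-1$ coordinates of the views of $T$, so that the following holds. If some of the jobs are given views and at least $\rho n^2$ pairs agree, then there are a set $T$ of $k$ of these jobs and an $i\in\{i_1,i_2\}$ such that the $i$th coordinate of every view in $T$ is exceptional.

*Proof:* Let $(w,g)$ be the pair decoded by $T$. For $i_1$, the exceptional values are those $r$ for which $\Omega$ divides $G_{w,r}$. There are at most $h$ of them, by Lemma 3.1. For $i_2$, if the jobs of $T$ have a common value $r$ that is not exceptional, then $G_{w,r}-\Omega g$ is a nonzero polynomial of degree at most $4dh$, and its roots are the exceptional values. In all other cases there are none.

If $\rho n^2$ pairs agree, Lemma 3.2 gives a committee in which the two ends of every link agree. The links form a connected graph, so all hubs and spokes have the same $r$ and $r'$, and use the same system $F$.

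Let $(Y^a,Z^a)$ be the vectors held by $u_a$. The first components of the messages show that $x_0$ holds $(Y^0,Z^1)$ and $x_1$ holds $(Y^1,Z^0)$. Add the four equalities between second components. The vectors $U$ cancel, and (2) gives $F(Y^1-Y^0,Z^1-Z^0)=0$. The last two rows of the table give $(Y^1-Y^0)[x]=I_x$ for all $x\in T$. Therefore (1) holds, and so $r$ or $r'$ is exceptional. ■

## 4 Reducing the Game to Strings

### 4.1 Reducing the Alphabet

To keep $p_{\max}$ constant, we encode the symbols over a constant alphabet. We use a greedy code against insertions and deletions, as in [18]. Put
$$L=c^2n,\qquad A=cLq,\qquad K=16A^2,\qquad \ell=A\lambda .$$
Fix a string in $\{1,\dots,K\}^\ell$. The number of strings of the same length that share a subsequence of length $\lambda$ with it is at most
$$\binom{\ell}{\lambda}^2K^{\ell-\lambda}\le\left(\frac{\mathrm e^2A^2}{K}\right)^{\lambda}K^\ell<2^{-\lambda}K^\ell .$$
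We can therefore greedily choose $2^\lambda$ *codewords* of length $\ell$, one for each symbol, no two of which share a subsequence of length $\lambda$. This takes time $2^{O(\lambda)}=2^{o(\nu)}$.

### 4.2 Listing the Views

Fix an order on the teams. For $\tau\in\{0,\dots,p^2-1\}^D$, *block* $\tau$ of job $x$ consists of the codewords of its $q$ symbols for the view $\tau\bmod p$, in team order. The string of $x$ consists of its $B=p^{2D}$ blocks, in lexicographic order of $\tau$.

This order plays the role of the interaction. An offset on a late coordinate can be changed often at little cost, so it may depend on the earlier challenges. An offset on an early coordinate must stay in place while the later challenges run through all their values.

**Lemma 4.1** If $\Phi$ is satisfiable, the strings are $(D/p)$-concordant.

*Proof:* For $\tau\in\{0,\dots,p^2-p-1\}^D$, let $\psi_x(\tau)=\tau+\Delta_x(\tau\bmod p)$, where the offsets of Lemma 3.3 are read as integers in $\{0,\dots,p-1\}$. This is the index of a block. If $\tau$ and $\tau'$ first differ in coordinate $i$, their offsets coincide in coordinates $1,\dots,i$. Hence $\psi_x$ is strictly increasing in lexicographic order.

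Consider these vectors $\tau$ in increasing order. For each one, first use single moves to bring every string $x$ to the start of block $\psi_x(\tau)$. Then go through the teams in order. By Lemma 3.3, the $m$ members of the current team all have the same codeword next, and we erase it by $\ell$ joint moves. Joint moves erase a fraction $(1-1/p)^D\ge1-D/p$ of the letters. ■

**Lemma 4.2** If $\Phi$ is unsatisfiable and $\nu$ is sufficiently large, the strings are $(6/c)$-discordant.

*Proof:* Fix a timetable. Give each block the smallest open interval that contains the intervals of its letters. Rank the $nB$ blocks from 1 to $nB$ by their right endpoints, breaking ties arbitrarily. Divide this order into *windows* of $L$ consecutive blocks, of which only the last may be incomplete. There are at most $2nB/L$ windows. We mark letters in four steps.

*Step 1: overlaps between windows.* Mark a block if its rank exceeds that of its predecessor in the same string by more than $cn$. A missing predecessor has rank 0. In each string these differences sum to at most $nB$, so at most a $1/c$ fraction of the blocks is marked. Also mark the last $cn$ blocks of every complete window, which is at most another $1/c$ fraction.

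Suppose that two unmarked blocks $b$ and $b'$ overlap, and that $b$ has the smaller rank. The predecessor of $b'$, if there is one, ends before $b$ does, so its rank is less than that of $b$. Hence the ranks of $b$ and $b'$ differ by less than $cn$, and the two blocks lie in the same window.

*Step 2: windows with much agreement.* Call a window *lucky* if we can choose from it at most one block per job so that at least $\rho n^2$ pairs of jobs agree on the chosen views. Mark all blocks of lucky windows. We claim that there are only $o(B)$ such windows.

Fix $i\in\{i_1,i_2\}$ and a set $T$ of $k$ jobs. A *segment* is the set of blocks of one string with given values of $\tau_1,\dots,\tau_{i-1}$. Each string consists of $B_i=p^{2(i-1)}$ consecutive segments, and within a segment $\tau_i\bmod p$ takes all values equally often. Call a tuple of segments, one for each job of $T$, *visited* if some window meets all of them.

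To count the visited tuples, record at the start of each window how many segments of each string lie wholly in earlier windows. This vector never decreases in any coordinate, so it takes at most $nB_i+1$ values. Given the vector, the window can meet only the next $L$ segments of each string. Hence at most $(nB_i+1)L^n$ tuples are visited.

A visited tuple determines a set of at most $4dh$ exceptional values, as in Lemma 3.4. Call a block in one of its segments *exceptional* if its value of $\tau_i\bmod p$ is in this set. Over all visited tuples, the number of exceptional blocks is at most
$$(nB_i+1)L^n\cdot k\cdot\frac{4dh}{p}\cdot\frac B{B_i}=O(\nu^{-2/5}B).$$
There are constantly many choices of $i$ and $T$. By Lemma 3.4, every lucky window contains an exceptional block for one of them. The windows are disjoint, so the claim follows. Since $L$ is constant, this step marks at most a $1/c$ fraction of the letters when $\nu$ is large.

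*Step 3: equal symbols.* Consider a window that is not lucky. Call a job *heavy* if it has more than $c'=mc^3$ blocks in the window, and *light* otherwise. There are at most $L/c'=q/c$ heavy jobs. In each block of the window, mark the codewords of those teams that contain a heavy job other than the owner of the block. Two jobs share at most one team, so this marks at most a $1/c$ fraction of each block.

Call a pair of light jobs *close* if some symbol occurs in blocks of both within the window. Choose one block uniformly and independently for each job present in the window. A close pair agrees with probability at least $1/c'^2$. As the window is not lucky, there are at most $\rho n^2c'^2$ close pairs. For each one, mark the at most $2c'$ codewords that the two jobs have for their common team in this window. Over all windows, the fraction of codewords marked in this way is at most
$$\frac{2nB}{L}\cdot\frac{2\rho n^2c'^3}{nBq}=4\rho m^4c^7=\frac1c .$$

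Now no window contains two unmarked occurrences of one symbol in different strings. If one of the owners is heavy, the other owner's occurrence is marked. If both are light, both occurrences are marked.

*Step 4: different symbols.* Consider occurrences of two different codewords, in the same window and in different strings. Choose a maximal collection of disjoint pairs of overlapping equal letters, one from each codeword, and mark these letters. The pairs occur in the same order in both codewords, so they form a common subsequence, and there are fewer than $\lambda$ of them. Do this for all such pairs of occurrences. In a window with $S\le Lq$ codewords, we mark at most $S^2\lambda$ of the $SA\lambda$ letters, which is at most a $1/c$ fraction.

The four steps mark at most a $6/c$ fraction of the letters. Suppose that two unmarked equal letters overlap. They belong to different strings. By Step 1 they lie in one window, and by Steps 2 and 3 they belong to different codewords. This contradicts the maximality in Step 4. ■

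### 4.3 Completing the Reduction

Combining these lemmas with those of Section 2 gives the following unconditional statement.

**Theorem 4.3** For all integers $m\ge2$ and $c\ge8$ there is a $\beta>0$ such that the following holds for $n=mq$, whenever $q$ is a sufficiently large prime. For all sufficiently large $\nu$, a 3CNF formula $\Phi$ with $\nu$ clauses can be transformed, in deterministic time $2^{61\nu/(\beta n)}$, into a job shop with $m$ machines and $n$ cyclic jobs of equal length, such that:

1. $\mu\le2^{61\nu/(\beta n)}$ and $p_{\max}\le2^{n^5}$;
2. if $\Phi$ is satisfiable, then $C^*_{\max}\le(1+1/c)\,\Pi_{\max}$;
3. if $\Phi$ is unsatisfiable, then $C^*_{\max}\ge(1-7/c)\,m\Pi_{\max}$.

*Proof:* Convert the strings to jobs with $R=cmn$. Since $D/p=o(1)$, Lemmas 2.1 and 4.1 give the second assertion. Lemmas 2.2 and 4.2 give the third.

We have $K\le16c^6n^4$, so $p_{\max}\le R^K\le2^{n^5}$ for large $n$. Since $\log d=(1/10+o(1))\log\nu$ and $k-1\ge\beta n$,
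$$\log B=2D\log p\le\frac{60\nu}{\beta n}+o(\nu).$$
Each job has at most $Bq\ell mR^K$ operations, and the whole construction takes time $B\cdot2^{o(\nu)}$. ■

*Proof of Theorem 1.1:* Choose an integer $c\ge8$ with $c>8m/\epsilon$. Then $(m-\epsilon)(1+1/c)<(1-7/c)m$, so an $(m-\epsilon)$-approximation algorithm distinguishes the two cases of Theorem 4.3. Put $\delta=\beta\delta_0/122$.

Let $n$ be sufficiently large, and in particular at least $1/\delta$. By Bertrand's postulate there is a prime $q$ with $n/2\le mq\le n$. Apply Theorem 4.3 with $mq$ jobs. Both $\mu$ and the time for the reduction are at most $2^{122\nu/(\beta n)}\le2^{\delta_0\nu}$, and $\mu^{\delta n}\le2^{\delta_0\nu}$. An approximation algorithm with running time $O(\mu^{\delta n})$ would thus decide satisfiability in time $O(2^{\delta_0\nu})$, contrary to ETH. ■

## 5 Extending the Bound to Related Problems

### 5.1 Total completion time

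Suppose that the objective is the sum of the job completion times. Running the jobs one at a time, shortest first, is an $m$-approximation algorithm. Indeed, in any schedule the $j$th completion time is at least $1/m$ times the total length of the $j$ shortest jobs. The dynamic program also applies, if each step is charged the number of unfinished jobs. The same lower bound holds between these two algorithms.

**Theorem 5.1** Assuming ETH, Theorem 1.1 also holds for total completion time.

*Proof:* Take $c$ copies of the strings of Section 4, over disjoint alphabets. Convert all $n'=cmq$ strings into jobs, with $R=cmn'$, and let $N$ be the total length of these jobs.

If $\Phi$ is satisfiable, process the copies one after another. As in Lemma 2.1, each takes time at most $(1+1/c)N/(cm)$ when $\nu$ is large. The average completion time is then at most $(1+1/c)^2N/(2m)$.

If $\Phi$ is unsatisfiable, the combined family is $(6/c)$-discordant, because different copies share no letter. By Lemma 2.2, the $j$th completion time is at least $jN/n'-7N/c$. The average is therefore at least $(1-14/c)N/2$.

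The ratio of these two bounds tends to $m$ as $c$ grows. The number of jobs has increased by a factor of $c$, and $\mu$ by a factor independent of $\nu$. Also, $p_{\max}\le R^{cK}\le2^{n'^5}$ for large $q$. The proof of Theorem 1.1 now applies with $\delta$ divided by $c$. ■

### 5.2 Unrelated parallel machines with chains

A job shop becomes an instance of $R|chain|C_{\max}$ if each job is made a chain and each operation is given length $mN$ on every machine except its own. A schedule within a factor less than $m$ of optimal uses none of these alternatives. This gives the following corollary.

**Corollary 5.2** Assume ETH. For every $m\ge2$ and $\epsilon>0$ there is a $\delta>0$ such that, for all sufficiently large $n$, the problem $R|chain|C_{\max}$ with $m$ machines and at most $n$ chains, each of at most $\mu$ jobs, has no $(m-\epsilon)$-approximation algorithm with running time $O(\mu^{\delta n})$.

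Theorem 4.4 of [20] states a ratio of $O(\log^2m/\log\log m)$ for this problem. Its proof applies the job shop algorithm to the chains, and so gives $O(\log^2(m\mu)/\log\log(m\mu))$, where $\mu$ is the length of the longest chain. Under randomized ETH, the corollary shows that $\mu$ cannot be omitted.

## 6 Conclusions and Open Problems

Under ETH, for fixed $m$, the best exponent of $\mu$ for job shops with $n$ jobs and $p_{\max}\le2^{n^5}$ is $\Theta(n)$ for every ratio in $[1,m)$. At ratio $m$, linear time suffices. Thus the assumption in [20] that $\mu$ is fixed cannot be exchanged for bounds on all the other parameters, unless one accepts an exponent of the same order as that of exact optimization.

Several questions remain.

- Does $\mathrm{FPT}\ne\mathrm{W}[1]$ suffice to exclude an $(m-\epsilon)$-approximation in time $f(n,p_{\max})\mu^{O(1)}$? Our proof uses the fact that the formula is exponentially smaller than the shop.
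- How does the best value of $\delta$ depend on $m$ and $\epsilon$? The proof gives $\delta_0$ times a fixed power of $\epsilon/m$, up to a constant factor.
- Does Theorem 1.1 remain true when $p_{\max}$ is polynomial in $n$?
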